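\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Gibbs-OT with General Noise:\\ Rigidity and a Fixed-Temperature Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-OT approximates the gradient of a Wasserstein loss by alternating two $c$-transforms and adding exponential noise. Any other independent noise could be used in the same updates. In this paper, we prove two limits on what that freedom can achieve. First, for $m$ equally weighted points on each side, we allow an arbitrary i.i.d.\ noise law, which may depend on $m$ but is fixed in time and shared by the two sides. For every $\delta>0$ there is a constant accuracy that no such law reaches and keeps on all $0/1$ costs in fewer than $\Omega(m^{1-\delta})$ iterations. Second, we let the noise of a point depend continuously on its mass. Among atomless laws with an exponential moment, the noise of Gibbs-OT is, up to shifts and scale, the only consistent choice. Every other choice has an instance of size at most $6\times6$ on which the error stays bounded away from zero, under all nonincreasing, non-summable cooling schedules with a small enough limit.
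\end{abstract}

\section{Introduction}
A $c$-transform is the best response of one vector of dual variables of an optimal transport (OT) problem to the other. It takes one pass over the cost matrix and uses only additions and comparisons. Alternating the two transforms does not solve OT, because the iteration stalls \citep[Section~3.2]{pc}. \citet{ywl} removed this obstacle by moving each coordinate by an exponential random variable whose mean is inversely proportional to its mass. Their method, \emph{Gibbs-OT}, is a Gibbs sampler for a Boltzmann distribution on the dual polytope. They proposed it as an inexact gradient oracle that is numerically stable and easy to warm start.

The exponential law comes out of the Boltzmann derivation, but the user of an oracle needs only a good gradient. There is also a concrete reason to try other laws. A group of $k$ identical points responds to the minimum of $k$ noise variables. For exponential noise this minimum fluctuates on the scale $1/k$, so large groups move slowly. For Gumbel noise the fluctuation does not shrink, and each transform equals a Sinkhorn update in expectation. One may therefore hope for a noise law that keeps the updates of Gibbs-OT and matches the $O(\log m)$ iterations that Sinkhorn's algorithm needs for a fixed accuracy \citep{awr,dgk}.

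We give two negative answers. At a fixed temperature, every i.i.d.\ noise law needs $\Omega(m^{1-\delta})$ iterations to reach and keep a small constant accuracy $\varepsilon(\delta)$ on $m\times m$ assignment problems (Theorem~\ref{thm:lower}). The law may be tuned to $m$, and no regularity or moment is assumed. With dense updates this is $\Omega(m^{3-\delta})$ operations, close to the $O(m^3)$ cost of an exact solution \citep{ek}. For general marginals, among atomless laws with an exponential moment that depend continuously on the mass of a point, every departure from Gibbs-OT leaves an error that slow cooling cannot remove (Theorem~\ref{thm:rigid}). This applies in particular to Gumbel noise.

\section{Related Work}
The closest work is that of \citet{ywl}. They prove concentration bounds for the value estimate of Gibbs-OT, note that these do not give an optimization guarantee, and consider only exponential noise. The accuracy of Boltzmann distributions on convex sets is studied by \citet{kv} and \citet{ah}, and the mixing of Gibbs samplers on convex bodies by \citet{lv} and \citet{ns}. These analyses use a known invariant measure, which is lost once the noise is changed. We know of no earlier convergence result or lower bound for this iteration with general noise.

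For entropic regularization \citep{cuturi}, \citet{chizat} determines which concave annealing schedules make Sinkhorn's algorithm consistent. Theorem~\ref{thm:rigid} answers a question of the same kind about noise. \citet{wang} describes Sinkhorn's algorithm at low temperature as a piecewise linear motion on the boundary of the dual polytope, a picture related to our comparison of velocities.

Several of our tools have a long history. Gumbel perturbations turn a maximum into a soft maximum, as in perturb-and-MAP \citep{py}. Velocities of random max-plus recursions are studied by \citet{bd} and \citet{cqr}. Our hard instances lead to the queueing recursion of \citet{lindley}, and we use the ladder height formula of \citet{spitzer}. Other queueing quantities are known to characterize the exponential law \citep{lin}.

\section{Preliminaries of Optimal Transport}
In this section, we fix notation and the measure of error.

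\begin{definition}[OT and Its Transforms]
Let $\mathbf p\in\mathbb R^{m_1}$ and $\mathbf q\in\mathbb R^{m_2}$ be positive probability vectors, and let $M$ be a cost matrix. The cost $W(\mathbf p,\mathbf q)$ is the minimum of $\langle Z,M\rangle$ over couplings $Z$ of $\mathbf p$ and $\mathbf q$. It equals the maximum of $V(\mathbf g,\mathbf h)=\langle\mathbf p,\mathbf g\rangle-\langle\mathbf q,\mathbf h\rangle$ subject to $g_i-h_j\le M_{ij}$. The two $c$-transforms are
\[
U_i(\mathbf h)=\min_j(M_{ij}+h_j),\qquad L_j(\mathbf g)=\max_i(g_i-M_{ij}).
\]
\end{definition}

\begin{definition}[Error of an Oracle]
For $\mathbf u\in\mathbb R^{m_1}$, let
\[
\gap(\mathbf u)=W(\mathbf p,\mathbf q)-V(\mathbf u,\mathbf L(\mathbf u))\ge0 .
\]
\end{definition}
Since $\min_{\mathbf p'}[W(\mathbf p',\mathbf q)-\langle\mathbf p',\mathbf u\rangle]=-\langle\mathbf q,\mathbf L(\mathbf u)\rangle$, this is the least $\varepsilon$ for which $\mathbf u$ is an $\varepsilon$-subgradient of $W(\cdot,\mathbf q)$ at $\mathbf p$. It is unchanged when a constant is added to $\mathbf u$.

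Throughout, $\theta$ is a standard exponential variable and $x^+=\max(x,0)$. The constant $C$ may change from line to line.

\section{Gibbs-OT with General Noise}
Algorithm~\ref{alg} is the scheme under study. The choice $\xi_i\sim\theta/p_i$, $\zeta_j\sim\theta/q_j$ gives the unconstrained version of Gibbs-OT, and $\mathbf U^t$ is its gradient estimate.

\begin{algorithm}[ht]
Given $\mathbf U^0$ and temperatures $T^{(1)},T^{(2)},\ldots>0$, for $t=1,2,\ldots$ draw fresh independent noise variables $\xi_1,\ldots,\xi_{m_1},\zeta_1,\ldots,\zeta_{m_2}$ and set
\[
\mathbf g=\mathbf U^{t-1}-T^{(2t-1)}\xi,\qquad
\mathbf h=\mathbf L(\mathbf g)+T^{(2t)}\zeta,\qquad
\mathbf U^t=\mathbf U(\mathbf h).
\]
\caption{Alternating Transforms with Noise}\label{alg}
\end{algorithm}

\begin{remark}\label{rem:exp}
Exponential noise attains any accuracy. At a constant temperature $T$, Gibbs-OT modulo constants converges to the density proportional to $e^{V/T}$ on the dual polytope. For a linear function $V$ on an $n$-dimensional convex set, this density has $\E V\ge\max V-nT$ \citep{kv}. As $\gap(\mathbf U(\mathbf h))\le W-V(\mathbf g,\mathbf h)$ for feasible $(\mathbf g,\mathbf h)$, the limiting expected error is at most $(m_1+m_2)T$.
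\end{remark}

\begin{theorem}[Lower bound for every i.i.d.\ noise]\label{thm:lower}
For every $\delta\in(0,1)$ there are $\varepsilon,c>0$ with the following property. Let $m\ge1$ and let $\mu$ be any probability law on $\mathbb R$. Run Algorithm~\ref{alg} with uniform marginals on $m$ points, $\mathbf U^0=0$, a constant temperature, and all noise variables drawn from $\mu$. If $N\ge1$ and
\[
\E\gap(\mathbf U^t)\le\varepsilon\quad\text{for all }t\ge N\text{ and all }M\in\{0,1\}^{m\times m},
\]
then $N\ge c\,m^{1-\delta}$.
\end{theorem}

\begin{theorem}[Rigidity of exponential noise]\label{thm:rigid}
Let $(\mu_a)_{0<a<1}$ and $(\nu_a)_{0<a<1}$ be families of atomless laws on $\mathbb R$, continuous in $a$ for the $1$-Wasserstein distance. Assume that each law has $\E e^{\lambda|X|}<\infty$ for some $\lambda>0$. Run Algorithm~\ref{alg} with $\xi_i\sim\mu_{p_i}$ and $\zeta_j\sim\nu_{q_j}$. Then one of the following holds.
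\begin{enumerate}
\item[(i)] There are $c_1,c_2\in\mathbb R$ and $\sigma>0$ such that, for all $a$, $\mu_a$ is the law of $c_1+\sigma\theta/a$ and $\nu_a$ is the law of $c_2+\sigma\theta/a$.
\item[(ii)] There are $c,T_0>0$ and an instance with $m_1,m_2\le6$ and costs in $\{0,1\}$ such that
\[
\liminf_{t\to\infty}\E\gap(\mathbf U^t)\ge c
\]
for every $\mathbf U^0$ and every deterministic nonincreasing schedule with $\sum_nT^{(n)}=\infty$ and $\lim_nT^{(n)}\le T_0$.
\end{enumerate}
\end{theorem}

In case (i) the algorithm is Gibbs-OT with rescaled temperatures, up to additive constants. By Remark~\ref{rem:exp}, the two cases exclude each other.

\begin{remark}
Take the Gumbel noise $\xi_i\sim\log(\theta/p_i)$, $\zeta_j\sim\log(\theta/q_j)$. Given $\mathbf U$, the mean of $L_j(\mathbf g)$ is $T\log\sum_ip_ie^{(U_i-M_{ij})/T}$ plus a constant, which is the Sinkhorn update. This noise nevertheless falls under case (ii), even when the algorithm starts at an exact solution. So does Gaussian noise with any continuous choice of mean and positive variance as functions of the mass.
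\end{remark}

\section{Inversions: A Source of Hard Instances}\label{sec:inv}
Our instances come from bipartite graphs on the rows and columns, with cost $0$ on edges and $1$ elsewhere. A component with surplus row mass should have potentials one unit above those of a component with surplus column mass. The algorithm fails if the noise makes the first component rise more slowly than the second.

\begin{definition}[Test Pair]
A \emph{block} is a complete bipartite graph with positive vertex masses. It is \emph{balanced} if its two sides have equal mass. A \emph{zigzag} $(a_1,a_2;b_1,b_2)$ has two rows of masses $a_1,a_2$, two columns of masses $b_1,b_2$, and edges $(1,1),(2,1),(2,2)$. It is \emph{balanced} if $a_1+a_2=b_1+b_2$ and $a_2>b_2$. We write $(a;b)$ for a single edge.

A \emph{test pair} $(\cA,\cB)$ with excess $z>0$ has two components. The component $\cA$ is a balanced block or zigzag with $z$ added to the mass of one row (row $2$ for a zigzag). The component $\cB$ is a balanced block with $z$ added to the mass of one column. The \emph{size} of a component or pair is its total row mass.
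\end{definition}

A state is \emph{admissible} if it is constant on each block and has $U_1\ge U_2$ on a zigzag. We write $U_\cB$ for its value on $\cB$, and $U_1=U_2$ for its value on $\cA$ when $\cA$ is a block. The \emph{free dynamics} is Algorithm~\ref{alg} at temperature $1$, with cost $0$ on edges and $+\infty$ elsewhere.

\begin{definition}[Inversion]
A test pair is an \emph{inversion} if there are $n\ge1$, weights $w_1,w_2\ge0$ of sum $1$, and a margin $\kappa>0$ such that, from every admissible state, $n$ free iterations decrease $w_1U_1+w_2U_2-U_\cB$ by at least $\kappa$ in expectation. It is a \emph{zigzag inversion} if $\cA$ is a zigzag and $\cB$ is a single edge.
\end{definition}

A free iteration is monotone in the state, commutes with adding constants, and is $1$-Lipschitz in each noise vector for the supremum norm. Without noise it fixes admissible states. Hence inversions are \emph{stable}: with half the margin, they survive small changes of the weights and small $1$-Wasserstein changes of the noise laws.

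Now take an instance whose graph consists of copies of a test pair and balanced single edges. After one iteration the state is admissible, and any two of its coordinates differ by at most $1$. For each copy put
\[
y=U_2-U_\cB,\qquad \Phi=\sum\nolimits_{i}w_i(U_i-U_\cB)^+\in[y^+,1].
\]
Each copy of $\cA$ must send mass $z$ at cost $1$. So there is an optimal plan $Z$ that sends $z$ from the enlarged row to the enlarged column of each copy, and everything else along edges. All terms of $\gap(\mathbf U)=\sum_{ij}Z_{ij}(M_{ij}-U_i+L_j(\mathbf U))$ are nonnegative, whence
\begin{equation}\label{eq:gap}
\gap(\mathbf U)\ge\sum\nolimits_{\rm copies}z(1-y).
\end{equation}

Appendix~\ref{app:a} describes the noise laws that have no inversion. Appendix~\ref{app:b} proves this description and combines it with Eq.~\eqref{eq:gap} to obtain both theorems.

\section{Discussions}
The proofs explain why the slow motion of large groups cannot simply be tuned away. For a light group to pull on a heavy one with the correct force, its drift must respond to a change of mass as strongly as its noise fluctuates. By the Cauchy--Schwarz inequality, the exponential is the only atomless law in our setting that does so.

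The constants are not practical, and $\varepsilon(\delta)$ comes from a compactness argument. Theorem~\ref{thm:lower} does not treat temperatures or laws that vary in time. Neither theorem treats correlated noise, or updates that average several transforms. These remain possible routes to a faster oracle.

\appendix
\section{Theoretical Properties of the Free Dynamics}\label{app:a}

\noindent\textbf{Preliminaries.}
A \emph{profile} is a nondecreasing, nonconstant function $Q:(0,\infty)\to\mathbb R$ that is integrable near $0$ and satisfies $Q(u)\le C(1+u)$. Under a profile, a row or column of any mass $k>0$ has noise $\xi(k)=Q(\theta/k)$. Thus
\[
\Pr(\xi(k)>x)=e^{-k\Lambda(x)},\qquad \Lambda(x)=\operatorname{Leb}\{u:Q(u)\le x\},
\]
and taking the minimum of independent noise variables adds their masses. The law of $\xi(k)$ is $1$-Wasserstein continuous in $k$. With $\xi'$ an independent copy, define
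\[
f(k)=\E\xi(k),\qquad d(k)=f(k)-f(2k)=\E(\xi(k)-\xi'(k))^+>0 .
\]
The function $f(k)=\int(e^{-k\Lambda(x)}-1_{x<0})\,dx$ is convex and strictly decreasing. Moreover,
\begin{equation}\label{eq:basic}
d(2k)\le2d(k),\qquad \E|\xi(k)-Q(1/k)|\le3d(k).
\end{equation}
The first bound follows from $\min_ix_i-\min_ix_i'\le\max_i(x_i-x'_i)$. For the second, put $x=Q(1/k)$. Then $(\xi-\xi')^+\ge(\xi-x)^+1_{\xi'\le x}+(x-\xi')^+1_{\xi\ge x}$, and both indicators have mean at least $1/e$.

\medskip\noindent\textbf{Dynamics of a Zigzag.}
Let $s=U_1-U_2\ge0$ and $\tilde s=(s+\xi_2-\xi_1)^+$. One free iteration gives
\begin{equation}\label{eq:zig}
\begin{aligned}
\Delta U_1&=\zeta_1-\xi_1+P_1,& P_1&=(\xi_1-\xi_2-s)^+,\\
\Delta U_2&=\zeta_2-\xi_2-P_2,& P_2&=(\zeta_2-\zeta_1-\tilde s)^+,
\end{aligned}
\end{equation}
and the new value of $s$ is $(\tilde s+\zeta_1-\zeta_2)^+$. For a given $s$,
\begin{equation}\label{eq:drift}
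\E\Delta U_1=f(b_1)-f(a_1+a_2)-\E\min\{(\xi_1-\xi_2)^+,s\}.
\end{equation}
Consider the walk from $0$ whose independent steps are distributed alternately as $\zeta_1-\zeta_2$ and $\xi_2-\xi_1$, in that order. Let $s_t$ be its maximum up to step $2t$. Unrolling the recursion shows that $s_t$ has the law of $s$ after $t$ iterations from the zero state. For a balanced zigzag the walk has negative drift, since $b_1>a_1$ and $a_2>b_2$.

\begin{lemma}\label{lem:v}
Let $Q$ be a profile with $\int_0^1e^{-\lambda Q}<\infty$ for some $\lambda>0$. For a balanced zigzag started at zero, $\E U_1^t/t$ and $\E U_2^t/t$ converge to the velocity
\[
v=f(b_1)-f(a_1+a_2)-\E\min\{(\xi_1-\xi_2)^+,s_\infty\},
\]
where $s_\infty$ is independent of $\xi_1,\xi_2$.
(i) If $v\ne0$, there are zigzag inversions of size arbitrarily close to $a_1+a_2$.
(ii) If $v=0$ for all balanced zigzags of size less than $1/2$, there is no zigzag inversion of any size.
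\end{lemma}

\noindent\textbf{Profiles without Inversions.}
The next result says that fluctuations must shrink as the mass grows. The one after it determines how fast.

\begin{proposition}\label{prop:decay}
There are an integer $H$ and a finite list of test pairs, each with its own $n,w,\kappa$, such that the following holds. The pairs have size at most $4$ and masses in $2^{-H}\mathbb N$. If a profile satisfies $d(2^{-i})\le2d(1)$ for $1\le i\le H$, then some pair in the list is a zigzag inversion with margin $\kappa d(1)$.
\end{proposition}

\begin{proposition}\label{prop:rigid}
If a profile $Q$ has no zigzag inversion, then either $Q$ is affine, or $Q$ is constant near $0$ and $\liminf_{u\to\infty}Q(u)/u>0$.
\end{proposition}

\section{Proofs of Lemmas, Propositions and Theorems}\label{app:b}

\subsection{Proof of Lemma~\ref{lem:v}}
All noise variables have exponential moments. By the Chernoff bound, $\E s_\infty<\infty$ and $\Pr(s_t\ne s_{t-1})\le C\beta^t$ with $\beta<1$, locally uniformly in the masses. Eq.~\eqref{eq:drift} now gives the common limit $v$.

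(i) The vector $-\mathbf L$ evolves like the state of the transposed zigzag $(b_2,b_1;a_2,a_1)$. That zigzag is balanced and has velocity $-v$, so we may assume $v<0$. Choose $n$ with $\E U_1^n<0$ from the zero state. An admissible state is at most the constant vector with value $U_1$. By monotonicity, $\E U_1^n$ therefore bounds the expected $n$-step change of $U_1$ from every admissible state. An edge $(c;c)$ has expected change zero. Take $w=(1,0)$ and $c$ small, and add a small excess by stability.

(ii) Write the last term of $v$ as the sum of its increments from $s_{t-1}$ to $s_t$. The $t$-th increment is at most $C\beta^t$. It is the integral of a nonnegative function, not depending on the masses, against $4t+2$ densities of the form $ke^{-ku}$. For complex masses near a given real point, its modulus is thus at most $C\beta^t\max_k(|k|/\operatorname{Re}k)^{4t+2}$. The series converges uniformly in a complex neighborhood. So $v$ is real analytic on the set of balanced zigzags, a convex and relatively open subset of a hyperplane. Hence $v=0$ on all of it.

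Adding an excess to row $2$ lowers $\xi_2$ and can only raise the state. So in a test pair started at zero, $\liminf_t\E U_i^t/t\ge0$ for $i=1,2$. The edge $\cB=(c;c+z)$ has velocity $f(c+z)-f(c)<0$. This rules out an inversion.\qed

\subsection{Proof of Proposition~\ref{prop:decay}}
Rescale $Q$ so that $d(1)=1$. Fix the absolute constants
\[
C_0=5e^{26},\qquad \alpha=\frac1{56C_0},\qquad I=\Big\lceil\frac{13\cdot2^8e^3}{\alpha}\Big\rceil,
\]
\[
n_0=\Big\lceil\frac{2I+30}{\alpha}\Big\rceil,\qquad \eta=\frac{\alpha}{4n_0^2},\qquad H=\Big\lceil\frac{14}\eta\Big\rceil+I .
\]

\noindent\textbf{Case 1: $d(z)\le2\alpha$ for some $z=2^{-i}$ with $1\le i\le H$.}
Eq.~\eqref{eq:basic} gives $1\le d(z)/z$, so $z\le2\alpha$. Take $\cA=(1,4z;1+2z,z)$ and $\cB=(1+z;1+2z)$. By Eq.~\eqref{eq:zig} and convexity of $f$,
\begin{align*}
\E\Delta(U_1-U_\cB)&=f(1+z)-f(1)+\E P_1\le-z+\E P_1,\\
\E\Delta(U_2-U_\cB)&=d(z)+d(2z)+f(1+z)-f(1+2z)-\E P_2\\
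&\le3d(z)+2z\,d(1/2)-\E P_2\le14\alpha-\E P_2 .
\end{align*}
We compare $P_1$ with $P_2$. Let $\varphi(u,u')=(Q(u)-s-Q(u'))^+$, and take all double integrals over $0<u'<u$. On the event $\zeta_2\ge\max(\xi_1,\xi_2)$ we have $P_2\ge(\xi_1-s-\zeta_1)^+$. This event occurs if the argument of $Q$ in $\zeta_2$ exceeds the sum of the arguments in $\xi_1$ and $\xi_2$. Given the argument $u$ in $\xi_1$, that has probability $\frac45e^{-zu}$. Therefore
\[
\E P_2\ge\tfrac45\iint\varphi\,e^{-3u},\qquad \E P_1\le4z\iint\varphi\,e^{-u}.
\]
The region $u\le13$ contributes at most $C_0z\,\E P_2$ to the second bound. The region $u>13$ contributes at most
\[
4ze^{-13/2}\iint(Q(u)-Q(u'))e^{-(u+u')/4}=64ze^{-13/2}d(1/4)\le z/4 .
\]
Choose weights with $w_2=C_0zw_1$. The expected change in one iteration is then at most $w_1z(-\frac34+14C_0\alpha)=-w_1z/2$.

\medskip\noindent\textbf{Case 2: $2\alpha<d(2^{-i})\le2$ for $1\le i\le H$.}
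Put $x_i=Q(2^i)$. Summing the values of $d$ and using Eq.~\eqref{eq:basic} gives
\[
2\alpha i-12\le x_i-x_0\le2i+12\qquad(0\le i\le H).
\]
Let $\ell$ maximize $x_i-x_0-\alpha i-\eta i^2$ over this range. This expression is at least $2I+17$ at $i=n_0$, at most $2I+12$ for $i\le I$, and negative for $i>14/\eta$. Thus $I<\ell\le H-I$, and maximality gives
\begin{equation}\label{eq:touch}
x_\ell-x_{\ell-1}\ge\alpha,\qquad 2x_\ell-x_{\ell-i-1}-x_{\ell+i}\ge\alpha/2\quad(1\le i\le I).
\end{equation}
Put $k=2^{-\ell}$ and $z=2^{-I}k$. Take $\cA=(k,k;2k-2z,z)$, $\cB=(2k-z;2k)$ and $w=(1,0)$. By Eq.~\eqref{eq:drift} and convexity,
\[
\E\Delta(U_1-U_\cB)\le3(z/k)d(k)-\E\min\{(\xi_1-\xi_2)^+,s\},
\]
and the first term is at most $6\cdot2^{-I}$.

After one iteration from any admissible state, $s\ge\xi_2+\zeta_1-\xi_1-\zeta_2$. For $1\le i\le I$, consider the event that the standard exponentials behind $\xi_2,\zeta_1,\xi_1,\zeta_2$ lie respectively in
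\[
[1,\infty),\qquad[2,\infty),\qquad(2^{-i-2},2^{-i-1}],\qquad(0,2^{i-I}].
\]
These $I$ events are disjoint, and each has probability at least $e^{-3}2^{-I-4}$. On the $i$-th event, $\xi_2,\zeta_1\ge x_\ell$, $\xi_1\le x_{\ell-i-1}$ and $\zeta_2\le x_{\ell+i}$. So $s\ge\alpha/2$ by Eq.~\eqref{eq:touch}. In the next iteration, $\xi_1-\xi_2\ge\alpha$ with probability at least $e^{-1}(1-e^{-1/2})>1/8$. The expected change over two iterations is therefore at most
\[
(12-\alpha Ie^{-3}2^{-8})\,2^{-I}\le-2^{-I}.
\]
The two cases use finitely many pairs, all with the required size and masses.\qed

\subsection{Proof of Proposition~\ref{prop:rigid}}
\noindent\textbf{Step 1: Tails.}
Proposition~\ref{prop:decay}, applied to $Q(\cdot/k)$, shows that
\[
2d(k)<\max_{1\le i\le H}d(2^{-i}k)\qquad\text{for all }k>0 .
\]
Hence $\sum_{j\ge0}d(2^j)<\infty$, and $Q(0+)=\lim_{k\to\infty}f(k)$ is finite. Shift $Q$ so that $Q(0+)=0$. By Lemma~\ref{lem:v}(i), every balanced zigzag has velocity zero.

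Iterating toward small masses and using $f\ge d$ gives $f(2^{-jH})\ge2^jd(1)$. Since $Q(u)\le C(1+u)$, we also have $f(k)\le Q(k^{-2})+C$ for $k\le1$. So $Q$ grows at least like a positive power, and
\begin{equation}\label{eq:int}
\int_0^\infty e^{-\lambda Q(u)}\,du<\infty\qquad\text{for all }\lambda>0 .
\end{equation}

\noindent\textbf{Step 2: A Heavy Row and a Heavy Column.}
Fix $a>b>0$ and consider the zigzag $(K-a,a;K-b,b)$ as $K\to\infty$. Write $s^K$ for its variable $s_\infty$. Let $R_K$ be an independent variable with density proportional to $\Pr(\xi_1-\xi_2>r)$ on $r>0$. The identity $v=0$ reads
\begin{equation}\label{eq:force}
\Pr(R_K<s^K)=\frac{f(K-b)-f(K)}{f(K-a)-f(K)} .
\end{equation}

Put $u_0=\Lambda(0)$ and $\gamma=\sup\{x\ge0:\Lambda(x)=u_0\}$. Note that $u_0=0$ implies $\gamma=0$. Let $\pi_K$ be the probability measure proportional to $\Lambda(x)e^{-K\Lambda(x)}dx$ on $(0,\infty)$. Since $\Lambda$ is positive there and $\Lambda(0+)=u_0$,
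\[
\int_{\Lambda>u_0+\tau}e^{c\Lambda}\,d\pi_K\to0\qquad\text{for all }\tau,c>0 .
\]
The numerator in Eq.~\eqref{eq:force} is proportional to $\int(e^{b\Lambda}-1)\Lambda^{-1}d\pi_K$, and likewise the denominator. The ratio thus tends to $(e^{bu_0}-1)/(e^{au_0}-1)$, read as $b/a$ if $u_0=0$.

Next, $\Pr(R_K>r)$ is proportional to $\int(1-e^{-a\Lambda(x-r)})e^{-(K-a)\Lambda(x)}dx$. For $x\ge r$ we have $u_0\le\Lambda(x-r)\le\Lambda(x)$. The same concentration therefore gives, uniformly in $r\ge0$,
\begin{equation}\label{eq:R}
\Pr(R_K>r)=\int\frac{\Lambda(x-r)}{\Lambda(x)}\,\pi_K(dx)+o(1).
\end{equation}
If $\gamma=0$, then $\pi_K$ concentrates at $0$, and $R_K$ converges in law to $R=0$. If $\gamma>0$, then $\pi_K$ tends to the uniform law on $(0,\gamma)$, and $R_K$ converges to a variable $R$ with that law.

Let $S_n$ be the random walk with steps $\xi_2-\zeta_2$, and let $\bar S=\sup_{n\ge0}S_n$. Use the same exponential variables for all $K$. The heavy noises $\xi_1,\zeta_1$ decrease to $0$. For large $K$ the walks defining $s^K$ are dominated by a single walk of negative drift. So almost surely only finitely many steps matter, uniformly in $K$, and $s^K\to\bar S$.

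Let $\mathcal E$ be the event that $S_n<0$ for all $n\ge2$. For fixed $a$ and small $\lambda$, the Chernoff bound and Eq.~\eqref{eq:int} give
\begin{equation}\label{eq:light}
\Pr(\mathcal E^c)\le\sum_{n\ge2}\Big(\E e^{\lambda\xi(a)}\cdot b\int_0^\infty e^{-\lambda Q}\Big)^n=O(b^2)\qquad(b\to0).
\end{equation}

\noindent\textbf{Step 3: The Case $u_0>0$.}
Here $Q$ is constant near $0$, and each heavy noise is eventually zero. So $s^K=\bar S$ eventually, and Eq.~\eqref{eq:force} becomes
\[
\Pr(R<\bar S)=(e^{bu_0}-1)/(e^{au_0}-1).
\]
Divide by $b$ and let $b\to0$. By Eq.~\eqref{eq:light} we may replace $\bar S$ by $S_1$. Also, $b^{-1}\Pr(\zeta_2<x)$ increases to the left limit $\Lambda_-(x)$. Thus
\[
\E\Lambda_-(\xi(a)-R)=\frac{u_0}{e^{au_0}-1}=\int_0^\infty u_0\lfloor u/u_0\rfloor\,ae^{-au}\,du\qquad(a>0).
\]
By uniqueness of Laplace transforms, $\E\Lambda_-(Q(u)-R)=u_0\lfloor u/u_0\rfloor$ for almost all $u$.

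If $\gamma=0$, this gives $\Lambda_-(Q(u))=u_0$ for some $u>u_0$. As $Q(u)>0$, that contradicts $\gamma=0$. So $\gamma>0$. Since $\Lambda(x)\le u$ for $x<Q(u)$, splitting at $R=\gamma/2$ gives
\[
u-u_0\le\tfrac12u+\tfrac12\Lambda(Q(u)-\gamma/2).
\]
Hence $Q(u-3u_0)\le Q(u)-\gamma/2$ for almost all $u>3u_0$, and $Q$ grows at least linearly.

\medskip\noindent\textbf{Step 4: If $u_0=0$, There Are No Atoms.}
Now $\zeta_2>0$ almost surely and $R_K\to0$. On $\mathcal E$ there are three possibilities. If $S_1<0$, then $s^K=0$ eventually. If $S_1>0$, then $s^K$ has a positive limit. If $S_1=0$, then eventually $s^K=(\zeta_1-\xi_1)^+$, with the heavy noises of the first two steps.

The laws of the heavy noises are within $o(1)$ of that of $\xi(K)$ in total variation. Together with Eq.~\eqref{eq:R}, this shows that $\Pr(R_K<\zeta_1-\xi_1)$ has a limit $\rho$ along a subsequence, with neither depending on $a,b$. Therefore
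\[
|b/a-\Pr(S_1>0)-\rho\Pr(S_1=0)|\le\Pr(\mathcal E^c).
\]
Dividing by $b$ as before gives $\E\psi(\xi(a))=1/a$ for all $a$, where $\psi=(1-\rho)\Lambda_-+\rho\Lambda$. Hence $\psi(Q(u))=u$ almost everywhere. So $Q$ is strictly increasing and the noise is atomless. Almost surely $S_n\ne0$ for all $n\ge1$, and Eq.~\eqref{eq:force} now yields
\begin{equation}\label{eq:queue}
\Pr(\bar S=0)=1-b/a .
\end{equation}

\noindent\textbf{Step 5: If $u_0=0$, Then $Q$ Is Affine.}
Take $a=1$, and let $n^*$ be the first $n\ge1$ with $S_n\le0$. By time reversal, $\Pr(n^*>n)$ is the probability that $S_n$ exceeds all earlier values of the walk. The number of such times $n\ge0$ is geometric, so $\E n^*=1/\Pr(\bar S=0)$. Wald's identity and Eq.~\eqref{eq:queue} give
\[
\E[-S_{n^*}]=\frac{f(b)-f(1)}{1-b}\ \longrightarrow\ -f'(1)=\operatorname{Cov}(Q(\theta),\theta)\qquad(b\uparrow1).
\]
At $b=1$ the steps are symmetric and atomless, with variance $2\operatorname{Var}Q(\theta)$. For symmetric atomless steps of finite variance $\sigma^2$, one has $n^*<\infty$ almost surely and $\E[-S_{n^*}]=\sigma/\sqrt2$ (\citealp{spitzer}; \citealp[Section~XVIII.5]{feller}). With common exponential variables, $S_{n^*}$ converges almost surely as $b\uparrow1$ to its value at $b=1$, because the limiting walk does not return to zero. By Fatou's lemma,
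\[
\sqrt{\operatorname{Var}Q(\theta)}\le\operatorname{Cov}(Q(\theta),\theta).
\]
Since $\operatorname{Var}\theta=1$, equality holds in the Cauchy--Schwarz inequality, and $Q$ is affine.\qed

\subsection{From the Free Dynamics to Bounded Costs}
\begin{lemma}\label{lem:compare}
In an instance of Section~\ref{sec:inv}, fix one copy of the test pair and run $n$ iterations from $\mathbf U^t$, $t\ge1$. Let $\omega$ be the sum, over the $2n$ half-steps, of the largest absolute noise on this copy, temperature included. Let $G$ be the change of $w_1U_1+w_2U_2-U_\cB$ in the free dynamics with the same start and the same scaled noise. Then $|G|\le2\omega$ and $\Delta\Phi\le2\omega$. If initially $y\ge3/4$, and if $\omega\le1/10$, then $\Delta\Phi\le G$.
\end{lemma}
\begin{proof}
The bound on $G$ is the Lipschitz property. A real update of $L_j$ is a free update followed by $x\mapsto\max(x,F^-)$, with the floor $F^-=\max_ig_i-1$. A real update of $U_i$ is a free update followed by $x\mapsto\min(x,F^+)$, with the ceiling $F^+=\min_jh_j+1$. Let $\chi_r$ be the composition of the first $r$ of these maps, with their realized floors and ceilings. It is nondecreasing and $1$-Lipschitz.

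Give each row its initial value as base value, and each column the largest base value of its neighbors. Keeping the floors and ceilings but removing the noise, half-step $r$ would give each updated vertex the image of its base value under $\chi_r$. The real $L_j$ or $U_i$ is within $\omega$ of this image. Hence $\Delta\Phi\le2\omega$.

For the last claim, the final free value of $U_i-U_\cB$ is at least $y-2\omega>0$. It suffices to show that the real value is no larger than the free one. This follows from monotonicity if no floor is attained in $\cA$ and no ceiling is attained in $\cB$. Otherwise, at a half-step $r$ where one is attained, $\chi_r(U_2)-\chi_r(U_\cB)\le\omega$. As $U_1-U_2\le1-y$, the final real value of $U_i-U_\cB$ is then at most $3\omega+1-y\le y-2\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Absorb the temperature in $\mu$. Write $\mu$ as the law of $Q(\theta)$ with $Q$ nondecreasing, not necessarily a profile. Keep the notation $\xi(k)=Q(\theta/k)$, and put
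\[
D(k)=\E\min\{1,(\xi(k)-\xi'(k))^+\}.
\]
Call $\mu$ \emph{$\varepsilon$-accurate} at size $m$ if $\limsup_t\E\gap(\mathbf U^t)\le\varepsilon$ for all $M\in\{0,1\}^{m\times m}$.

A test pair with integer masses and size $B\le m$ gives an assignment problem as follows. Replace each vertex of mass $k$ by $k$ points with identical neighborhoods. They act through the minimum of their noise variables, which has the law of $\xi(k)$. Take $\lfloor m/B\rfloor$ copies and pad with single edges. The copies are exchangeable, so Eq.~\eqref{eq:gap} gives
\begin{equation}\label{eq:copies}
\E(1-y)\le(2B/z)\,\E\gap(\mathbf U^t).
\end{equation}

\begin{lemma}\label{lem:jump}
Let $k$ be a positive integer with $4k\le m$.
(i) If $\E\gap(\mathbf U^N)\le1/16$ for all $0/1$ costs, then $N\,D(k)\ge1/10$.
(ii) If $\mu$ is $\varepsilon$-accurate and $32\varepsilon\le\tau\le1$, then $\Pr(\xi(2k)-\xi'(2k)>\tau)\le C\varepsilon D(k)/\tau^2$, with $C$ absolute.
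\end{lemma}
\begin{proof}
Take $\cA=(2k;k)$ and $\cB=(2k;3k)$, so that $2B/z=8$ and $\Phi=y^+$. A common floor or ceiling does not increase the positive part of a difference. So the next value of $\Phi$ is at most
\[
\big((\Phi-\xi_\cA+\xi_\cB)^++\zeta_\cA-\zeta_\cB\big)^+ .
\]
Hence $\Delta\Phi\le J=\min\{1,(\xi_\cB-\xi_\cA)^++(\zeta_\cA-\zeta_\cB)^+\}$. Splitting each minimum into groups of mass $k$ gives $\E J\le5D(k)$. Since $\Phi$ starts at $0$, Eq.~\eqref{eq:copies} proves (i).

For (ii), let $X=1-\Phi$, so that $\limsup_t\E X\le8\varepsilon$. We always have $\Delta(X^2)\ge-2XJ$. If $X\le\tau/2$, $\xi_\cA-\xi_\cB>\tau$ and $\zeta_\cA\le\zeta_\cB$, then $\Delta(X^2)\ge3\tau^2/4$. These three events are independent. The first has probability at least $1/2-o(1)$ as $t\to\infty$, and the third at least $1/4$. The time average of $\E\Delta(X^2)$ tends to zero, so
\[
\tfrac3{32}\tau^2\Pr(\xi_\cA-\xi_\cB>\tau)\le80\,\varepsilon D(k).\qedhere
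\]
\end{proof}

The next lemma magnifies accurate laws around one mass scale.

\begin{lemma}\label{lem:zoom}
Let $\mu_r$ be $\varepsilon_r$-accurate at size $m_r$, with $\varepsilon_r\to0$, and let $K_r$ be powers of two. Fix a power of two $k_0\le1$ and a number $B\ge1$. Assume $k_0K_r\ge2$, $2BK_r\le m_r$ and $D_r(k_0K_r/2)=O(D_r(K_r))$. Shift $\mu_r$ so that $Q_r(1/K_r)=0$, and put
\[
\hat Q_r(u)=\frac{\max\{-\frac12,\min\{\frac12,Q_r(u/K_r)\}\}}{D_r(K_r)} .
\]
(i) For $k\le B$ in $k_0\mathbb N$, the function $d$ of $\hat Q_r$ satisfies $\hat d_r(k)=D_r(kK_r)/D_r(K_r)+o(1)$.
(ii) Fix $n,w,\kappa$ and a test pair of size at most $B$ with masses in $k_0\mathbb N$. For large $r$, it is not an inversion for $\hat Q_r$ with these parameters.
\end{lemma}
\begin{proof}
Drop the index $r$. We have $D(K)>0$ by Lemma~\ref{lem:jump}(i), which excludes point masses. For $k$ as in (i), $\Pr(\xi(kK)\le0)\ge1-e^{-k}$ and $\Pr(\xi(kK)\ge0)\ge e^{-k}$. So for all $\tau>0$,
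\[
\Pr(|\xi(kK)|>\tau)\le C\Pr(\xi(kK)-\xi'(kK)>\tau)\le C\Pr(\xi(k_0K)-\xi'(k_0K)>\tau),
\]
where the last step splits the minima into $k/k_0$ groups. Integration gives $\E\min\{1,|\xi(kK)|\}=O(D(K))$. Lemma~\ref{lem:jump}(ii) gives $\Pr(|\xi(kK)|>\tau)=o(D(K))$ for each fixed $\tau$. Taking $\tau=1/2$ proves (i).

For (ii), suppose the pair is an inversion. Multiply its masses by $K$ and form the assignment problem. Let $\hat G,\hat\omega$ be the quantities of Lemma~\ref{lem:compare} for the noise clipped to $[-\frac12,\frac12]$. They are bounded, and they equal $G,\omega$ when $\omega\le1/10$. Hence
\[
\Delta\Phi\le\hat G+4\hat\omega\,1_{y<3/4}+C\,1_{\omega>1/10}.
\]
Here $\E\hat G\le-\kappa D(K)$, $\E\hat\omega=O(D(K))$ and $\Pr(\omega>1/10)=o(D(K))$. The noise is independent of the starting value $y$, and $\limsup_t\Pr(y<3/4)=O(\varepsilon)$ by Eq.~\eqref{eq:copies}. For large $r$, every sufficiently late group of $n$ iterations thus lowers $\E\Phi$ by at least $\kappa D(K)/2$. This is impossible, since $0\le\Phi\le1$.
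\end{proof}

\noindent\textbf{Control of Larger Masses.}
There is an absolute $\varepsilon_1>0$ such that every $\varepsilon_1$-accurate law satisfies
\begin{equation}\label{eq:weak}
D(2^j)\le\max_{1\le i\le H+1}D(2^{j-i})\qquad(H+1\le j\le\log_2m-3).
\end{equation}
Otherwise, take counterexamples with $\varepsilon_r\to0$ and $K_r=2^{j_r}$, and apply Lemma~\ref{lem:zoom} with $k_0=2^{-H}$ and $B=4$. By part (i), $\hat d_r(1)\to1$ and $\hat Q_r$ eventually satisfies the hypothesis of Proposition~\ref{prop:decay}. The list in that proposition is finite, so this contradicts part (ii).

\medskip\noindent\textbf{Nearly Linear Decay.}
We claim that for some integer $r\ge16$, every $(1/r)$-accurate law satisfies
\begin{equation}\label{eq:strong}
D(2^j)\le\max_{1\le i\le r}2^{-(1-\delta)i}D(2^{j-i})\qquad(r\le j\le\log_2m-r).
\end{equation}
Suppose there is a counterexample for each $r$, and put $K_r=2^{j_r}$. Then $D_r(2^{-i}K_r)\le2^{(1-\delta)i}D_r(K_r)$ for $0\le i\le r$. For large $r$, Eq.~\eqref{eq:weak} gives $D_r(2^iK_r)\le2^HD_r(K_r)$ for $0\le i\le r-3$. Lemma~\ref{lem:zoom} applies for any fixed $k_0$ and $B$. So $\hat d_r(1)\to1$, and for each $i\ge0$,
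\[
\limsup_r\hat d_r(2^{-i})\le2^{(1-\delta)i},\qquad\limsup_r\hat d_r(2^i)\le2^H .
\]
Summing these bounds, and using $\hat Q_r(1)=0$ and Eq.~\eqref{eq:basic}, we obtain
\[
\limsup_r\E|\hat Q_r(2^i\theta)|\le C2^{(1-\delta)i},\qquad\limsup_r\E|\hat Q_r(2^{-i}\theta)|\le C(1+i).
\]
The monotone functions $\hat Q_r$ are therefore locally bounded, uniformly in $r$. By Helly's theorem a subsequence converges almost everywhere to some $Q_*$. The convergence also holds in $L^1(e^{-ku}du)$ for every $k>0$. Indeed, the first bound with $2^{-i}<k$ controls the tail at infinity, and the second gives $\limsup_r\int_0^{2^{-i}}|\hat Q_r|\le C(1+i)2^{-i}$.

Thus $Q_*$ is a profile with $d(1)=1$ and $Q_*(u)=O(u^{1-\delta})$ as $u\to\infty$. By Proposition~\ref{prop:rigid}, it has a zigzag inversion. By stability we may take the masses to be dyadic rationals. By stability again, this pair is an inversion with a fixed margin for all late $\hat Q_r$ in the subsequence. That contradicts Lemma~\ref{lem:zoom}(ii) and proves Eq.~\eqref{eq:strong}.

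\medskip\noindent\textbf{Conclusion.}
Take $\varepsilon=1/r$ and $c=1/(20\cdot4^r)$. For $m<2^r$ the theorem follows from $N\ge1$. Otherwise, since $D\le1$, induction on Eq.~\eqref{eq:strong} gives $2^{(1-\delta)j}D(2^j)\le2^r$ for $0\le j\le\log_2m-r$. Lemma~\ref{lem:jump}(i) with $k=2^{\lfloor\log_2m\rfloor-r}$ yields $N\ge c\,m^{1-\delta}$.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}
Call an inversion \emph{small} if its size is less than $1$ and it has at most five rows and five columns.

\medskip\noindent\textbf{A Small Inversion Implies (ii).}
Pad the pair with one balanced edge to get total mass $1$. By stability, assume $w_2>0$. Split the iterations into consecutive groups of $n$. Let $\tau_r$ be the first temperature in group $r$, and let $x_r=\E(1-\Phi)$ at its start. Lemma~\ref{lem:compare} gives
\[
\Delta\Phi\le G+4\omega\,1_{y<3/4}+40\omega^2 .
\]
We have $\E\omega\le C\tau_r$, $\E\omega^2\le C\tau_r^2$ and $\Pr(y<3/4)\le4x_r/w_2$. Comparison with the constant temperature $\tau_r$ gives $\E G\le-\kappa\tau_r+C(\tau_r-\tau_{r+1})$. So, for a constant $C_1$ independent of the schedule and the start,
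\[
x_{r+1}\ge x_r+\tau_r(\kappa-C_1x_r-C_1\tau_r)-C_1(\tau_r-\tau_{r+1}).
\]
Put $\tilde x_r=x_r-C_1\tau_r$. If $T_0$ is small enough, then eventually $C_1\tau_r<1$ and
\[
\tilde x_{r+1}\ge(1-C_1\tau_r)\tilde x_r+\kappa\tau_r/2 .
\]
Since $\sum_r\tau_r=\infty$, it follows that $\liminf_rx_r\ge\kappa/(2C_1)$. This holds for each of the $n$ alignments of the groups. Eq.~\eqref{eq:gap} and $y\le\Phi$ give (ii).

\medskip\noindent\textbf{Without Small Inversions, the Noise Has a Profile.}
In one free iteration a block moves by $\E\min_j\zeta_j-\E\min_i\xi_i$ on average. Compare a balanced star of size less than $1$, having at most four leaves, with a balanced edge of sufficiently small mass. If their velocities differed, we could add a small excess to a row of the slower one and to a column of the faster one. By continuity this would be a small inversion. So all such stars have the same velocity.

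Subtract this velocity from every column noise, which changes neither errors nor inversions. Let $f(a)$ be the mean of $\mu_a$. Now the minimum of up to four independent row noises of total mass $a<1$ has mean $f(a)$, and the same holds for columns.

Let $\bar F_a(x)=\mu_a((x,\infty))$. For $a+b<1/2$, expanding the square gives
\[
\int(\bar F_a\bar F_b-\bar F_{a+b})^2\,dx=(1-2+1)\,f(2a+2b)=0,
\]
because each product is the survival function of a minimum of total mass $2a+2b$. So $\bar F_{a+b}=\bar F_a\bar F_b$, and $\bar F_a=e^{-a\Lambda}$ on $a<1/2$ for some nondecreasing $\Lambda$ with values in $[0,\infty]$. Equivalently, $\mu_a$ is the law of $Q(\theta/a)$ for one nondecreasing $Q$. The same holds for $\nu_a$, and with the same $Q$, since $f(a)/a$ is the Laplace transform of both functions.

The exponential moment gives $Q(u)\le C(1+u)$ and $\int_0^1e^{-\lambda Q}<\infty$ for some $\lambda>0$. The absence of atoms makes $Q$ strictly increasing. So $Q$ is a profile to which Lemma~\ref{lem:v} applies.

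\medskip\noindent\textbf{Conclusion.}
By Lemma~\ref{lem:v}(i), every balanced zigzag of size less than $1/2$ has velocity zero. By Lemma~\ref{lem:v}(ii) and Proposition~\ref{prop:rigid}, $Q$ is affine. This is (i) for $a<1/2$.

For larger masses, normalize to $Q(u)=u$. Splitting a mass in half shows that $f(a)=1/a$ for all $a<1$. Taking the minimum of row noises of masses $a<1$ and $b$, for small $b>0$, gives
\[
\int_{-\infty}^0(\bar F_a-1)\,dx+\int_0^\infty\bar F_a(x)e^{-bx}\,dx=\frac1{a+b}.
\]
By analyticity this holds for all $b>0$. Letting $b\to\infty$ shows that the first integral vanishes. Uniqueness of Laplace transforms then gives $\bar F_a(x)=e^{-ax}$ for $x\ge0$. The same argument applies to $\nu_a$, and (i) follows.\qed

\end{document}
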